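# Divergence of Temporal Difference Learning on Large Replay Buffers with Place Cell and Power-Law Features

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal difference (TD) learning with linear features has stable mean dynamics when it receives fresh data. We ask whether this survives when unregularized TD(0) replays a large fixed buffer and the number of features is infinite. We answer the question for two standard feature models.

For Gaussian place cells that densely tile $\mathbb R^d$, the replay dynamics are unstable with probability tending to one as the buffer grows. This holds for every bandwidth, every discount factor in $(0,1)$ and every fixed episode length, provided episodes have a positive continuous density and finite moments of all orders.

For features with eigenvalues of order $k^{-a}$ and a buffer of single transitions, we prove a sharp stability criterion under concentration and bounded density assumptions. For decoupled features with limiting one-step correlation $r$, it gives the critical exponent $a_c=1+(1-\gamma r)^2/(\gamma^2(1-r^2))$. Large buffers are stable below $a_c$ and unstable above it. The unstable modes we find grow slowly, but they occur at every batch size and positive learning rate.

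## 1 Introduction

Divergence of TD learning is usually attributed to off-policy data [2]. When states are drawn from the stationary distribution of the evaluated policy, the expected linear TD update is stable [3]. A large buffer of on-policy experience approximates that distribution, so one might expect it to be stable too. With a fixed finite set of linearly independent features, this follows from the law of large numbers.

Bordelon, Masset, Kuo and Pehlevan [1] computed typical learning curves for online TD. They studied place cell features and features with power-law spectra, and found error plateaus that shrink with the learning rate. They left open how the parameters of the problem decide between convergence and divergence when a finite buffer is replayed.

We answer this question for infinite-dimensional versions of both feature models. The environment and the features stay fixed while the buffer grows. There are three contributions.

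- With Gaussian place cells, the number of unstable modes tends to infinity in probability (§3). We assume only that episodes have a positive continuous density and finite moments. No Gaussian equivalence ansatz is used.
- For single transitions and concentrated features with a power-law spectrum, one function of the second moments decides stability (§4). The dynamics need not be reversible, and the features need not be Gaussian. The instability half also uses a bounded density assumption.
- Under the same assumptions, the criterion gives a transition in the smoothness of the features. We locate it exactly for decoupled features (§4).

## 2 Problem Setup and Related Works

### 2.1 Problem Setup

Fix a policy, a discount factor $\gamma\in(0,1)$ and an episode length $T$. The buffer holds $P$ independent, identically distributed episodes $(s^\mu(0),\dots,s^\mu(T))$. These give $n=PT$ transitions $(s_i,s_i')$ with rewards $R_i$. As in [1], the learner bootstraps from the last state of each episode.

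The value estimate is $\psi(s)\cdot w$, where $\psi$ takes values in a Hilbert space. Put
$$x_i=\psi(s_i),\qquad y_i=\psi(s_i)-\gamma\psi(s_i'),\qquad \Delta_i=R_i-y_i\cdot w .$$
Step $j$ draws $B$ episodes uniformly from the buffer and adds $(\eta_j/B)\sum\Delta_ix_i$ to $w$, summing over their transitions. Averaged over these draws, the TD errors obey
$$\Delta^{(j+1)}=(I-\eta_jK)\Delta^{(j)},\qquad K_{il}=\frac1P\,y_i\cdot x_l. \tag{1}$$

The buffer is **stable** if every eigenvalue of $K$ has positive real part. The mean weights then converge for all small constant learning rates.

The buffer is **unstable** if some eigenvalue $\zeta$ has negative real part. For its left eigenvector $v$,
$$|v^*\Delta^{(j)}|\ge|v^*\Delta^{(0)}|\prod_{l<j}\bigl(1+\eta_l|\operatorname{Re}\zeta|\bigr).$$
Unless $v^*\Delta^{(0)}=0$, learning therefore diverges for every batch size and every positive schedule with $\sum\eta_j=\infty$. The exception has probability zero if, for example, the rewards contain independent noise with a density.

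**Question:** *For a fixed environment and fixed features, is a sufficiently large on-policy buffer stable?*

### 2.2 Related Works

Online kernel TD [4] and ridge-regularized kernel least-squares TD [5] have convergence guarantees. For offline evaluation with finitely many features, Perdomo et al. [6] give population conditions under which linear estimators succeed. Xiao et al. [7] give conditions on a data set under which overparameterized TD converges. Brellmann et al. [8] analyze least-squares TD with random features under a positivity assumption on the empirical transition model. These works do not determine whether a random on-policy buffer is stable with infinitely many features.

Gordon [9] showed that approximators which exaggerate their targets can make fitted value iteration diverge in a suitably chosen environment. Gaussian interpolation exaggerates through a Runge phenomenon [10]. Our first proof also exploits the polynomial behavior of Gaussian expansions.

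Our second result concerns non-Hermitian Wishart matrices. For Gaussian data with identity marginal covariances, Vinayak and Benet [11] derived a spectral boundary of the form (2)–(3) by diagrammatic methods. Akemann, Byun and Kang [12] proved the limiting law in the complex isotropic case. Our proof adapts the martingale interpolation that Cheng and Montanari [13] used for ridge regression, where positivity bounds the resolvent. We also borrow the use of fractional moments from Aizenman and Molchanov [14]. The factor $1-1/a$ below appears in supervised kernel regression as well [15].

## 3 Theoretical Results for Place Cell Features

Take one place cell $\psi_c(s)\propto e^{-|s-c|^2/b^2}$ for each center $c\in\mathbb R^d$. In $L^2(dc)$ these give the radial basis function kernel
$$\psi(s)\cdot\psi(t)=k(s,t)=e^{-|s-t|^2/(2b^2)}.$$

**Theorem 3.1.** *Fix $d,T\ge1$, $b>0$ and $\gamma\in(0,1)$. Suppose an episode has a continuous, strictly positive density on $(\mathbb R^d)^{T+1}$ and finite moments of all orders. As $P\to\infty$, the number of negative real eigenvalues of $K$ tends to infinity in probability. In particular, the buffer is unstable with probability tending to one.*

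The proof is in Appendix A. It studies the sign of $\det(\lambda+K)$ at several widely separated values of $\lambda>0$. For each value, we identify pairs of episodes that end close together in a sparsely visited region. Exchanging their final states preserves the law of the buffer. It reverses the sign at that $\lambda$, and rarely changes the signs at the larger values. The signs therefore approach independent fair coins, and each sign change gives a negative eigenvalue.

*Remark 1.* The theorem covers the stationary process $s(t+1)=r\,s(t)+\sqrt{1-r^2}\,\xi_t$ with standard Gaussian noise and $|r|<1$. This example is on-policy and reversible.

*Remark 2.* The eigenvalues located by the proof have size $\exp(-\Theta(P^{1/d}\log P))$, so the result concerns prolonged replay. For stationary episodes, any fixed positive weight decay restores stability at large $P$, because the empirical TD operator converges in norm.

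## 4 Spectral Perspective on the Onset of Divergence

The Gaussian kernel is extremely smooth. To find how much smoothness causes instability, we turn to power-law spectra. Let $T=1$, and write $x=\psi(s)$, $x'=\psi(s')$ and $y=x-\gamma x'$ as vectors in $\ell^2$. The symbol $\|\cdot\|_p$ denotes the Schatten norm.

**Power-Law Feature Assumption.** *For some $a>1$,*
$$\mathbb Exx^\top=\mathbb Ex'x'^\top=\Sigma=\operatorname{diag}(\sigma_k),\qquad\sigma_k\asymp k^{-a}.$$
*The whitened sequence $z=(\Sigma^{-1/2}x,\Sigma^{-1/2}x')$ has two properties.*

- **(C)** *For every $q\ge2$ and every finitely supported matrix $M$, $\|z^\top Mz-\mathbb Ez^\top Mz\|_{L^q}\le C_q\|M\|_2$.*
- **(D)** *Each coordinate of $\Sigma^{-1/2}x'$ has a conditional density given the other coordinates of $z$, and these densities are uniformly bounded.*

Write $\Sigma_+=\mathbb Exx'^\top$ and $\mathcal T=\Sigma^{-1/2}\Sigma_+\Sigma^{-1/2}$, so that $\|\mathcal T\|\le1$. Centered jointly Gaussian features with $\|\mathcal T\|<1$ satisfy (C) and (D). Condition (C) also holds for bounded linear images of independent, centered, uniformly sub-Gaussian variables.

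Let $A=\Sigma-\gamma\Sigma_+$ and $\Gamma=\mathbb Eyy^\top$. For $\lambda$ in the right half-plane $\mathbb H$, Lemma B.1 gives a unique $\kappa\in\mathbb H$ with
$$\lambda=\kappa\Bigl(1-\frac1P\operatorname{Tr}A(A+\kappa)^{-1}\Bigr). \tag{2}$$
Define
$$\rho(\lambda)=\frac1P\bigl\|\Gamma^{1/2}(A+\kappa)^{-1}\Sigma^{1/2}\bigr\|_2^2,\qquad\rho_P^\star=\sup_{\lambda\in\mathbb H}\rho(\lambda). \tag{3}$$

**Theorem 4.1.** *Let $T=1$ and suppose the Power-Law Feature Assumption holds.*

1. *If $\limsup\rho_P^\star<1$, the buffer is stable with probability $1-O(P^{-N})$ for every $N$.*
2. *If $\liminf\rho_P^\star>1$, there is $c>0$ such that, with probability tending to one, $K$ has an eigenvalue with real part below $-cP^{-a}$.*

The proof is in Appendix B. We insert the transitions one at a time. The empirical analogue of (3) follows $\dot\rho=\rho^2$ for unit time and ends at $\rho/(1-\rho)$. This bounds the resolvent when $\rho<1$. Analytic continuation shows that the pole at $\rho=1$ forces an unstable eigenvalue.

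**Corollary 4.2.** *Assume in addition that $\sigma_k\sim k^{-a}$. The following conclusions hold with probability tending to one.*

1. *If $\|\mathcal T\|\le\bar r<1$, there are $1<a_1(\gamma)\le a_2(\gamma,\bar r)<\infty$ such that the buffer is stable for $a<a_1$ and unstable for $a>a_2$.*
2. *If $\mathcal T=\operatorname{diag}(r_k)$ with $r_k\to r\in(-1,1)$, the buffer is stable for $a<a_c$ and unstable for $a>a_c$, where*
$$a_c=1+\frac{(1-\gamma r)^2}{\gamma^2(1-r^2)}.$$

*Remark 3.* The power-law covariance in [1] has $r=0$, so $a_c=1+\gamma^{-2}$. At their discount factor $\gamma=0.9$ this is about $2.23$. Their exponent $1.2$ is therefore stable under replay of single transitions, whereas exponent $3$ is unstable.

*Remark 4.* The critical exponent tends to infinity as $\gamma\to0$. This agrees with supervised regression, where $K$ is positive semidefinite.

## 5 Discussion

With infinitely many features, the limits of large buffer size and long training time need not commute. In both models, sufficiently smooth features make a large on-policy buffer unstable, although the infinite-data mean dynamics have no growing mode. Learning rate annealing removes the online plateau of [1], but no schedule with $\sum\eta_j=\infty$ removes this instability.

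Several cases remain open. Theorem 3.1 uses an unbounded state space and infinitely many cells, and it does not identify the fastest unstable mode. Theorem 4.1 treats single transitions and excludes the critical case $\rho_P^\star\to1$. Both results assume fixed features and a fixed policy.

## References

1. B. Bordelon, P. Masset, H. Kuo, C. Pehlevan. Loss dynamics of temporal difference reinforcement learning. NeurIPS, 2023.
2. L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.
3. J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.
4. E. Berthier, Z. Kobeissi, F. Bach. A non-asymptotic analysis of non-parametric temporal-difference learning. NeurIPS, 2022.
5. Y. Duan, M. Wang, M. Wainwright. Optimal policy evaluation using kernel-based temporal difference methods. arXiv:2109.12002.
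6. J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
7. C. Xiao et al. Understanding and leveraging overparameterization in recursive value estimation. ICLR, 2022.
8. D. Brellmann, E. Berthier, D. Filliat, G. Frehse. On double descent in reinforcement learning with LSTD and random features. ICLR, 2024.
9. G. Gordon. Stable function approximation in dynamic programming. ICML, 1995.
10. R. Platte, T. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 2005.
11. Vinayak, L. Benet. Spectral domain of large nonsymmetric correlated Wishart matrices. arXiv:1403.7250.
12. G. Akemann, S.-S. Byun, N.-G. Kang. A non-Hermitian generalisation of the Marchenko–Pastur distribution. *Ann. Henri Poincaré*, 2021.
13. C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
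14. M. Aizenman, S. Molchanov. Localization at large disorder and at extreme energies. *Comm. Math. Phys.*, 1993.
15. N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS, 2022.
16. Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
18. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

## Appendix A: Proof of Theorem 3.1

### A.1 Notation and Tools

Rescale the states so that $b=1$, and drop the factor $1/P$ from $K$. Write $t_\mu=s^\mu(T-1)$ and $u_\mu=s^\mu(T)$. Number the transitions so that $(t_\mu,u_\mu)$ has index $\mu$. We call $s^\mu(0),\dots,s^\mu(T-1)$ the *start states* of the episode. The final state $u_\mu$ enters $K$ only through row $\mu$.

For fixed $\beta\in(0,1]$, put
$$D=P^{1/d},\qquad\Lambda=P^{\beta D},\qquad p_\beta=\det(I+\Lambda K).$$
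Factors $e^{O(D)}$ and powers of $P$ are $\Lambda^{o(1)}$. The determinant is analytic in the states and tends to $(1+\Lambda)^n$ when they move far apart. It is therefore almost surely nonzero.

To $\nu\in\mathbb R^n$ associate the entire function $f=\Lambda\sum_j\nu_jk(\cdot,s_j)$. Then
$$[(I+\Lambda K)\nu]_i=\nu_i+f(s_i)-\gamma f(s_i'). \tag{A.1}$$
We say that $\nu$ *solves row $i$* if this vanishes.

Let $Q_r=[-r,r]^d$ and $|g|_r=\max_{Q_r}|g|$. Let $M(r)$ be the maximum of $|f|$ on the complex polydisc of radius $r$. Let $\mathcal P_J$ denote the real polynomials of degree at most $J$. We use three standard inequalities.

- **Remez** [16]. For $q\in\mathcal P_J$ and measurable $E\subset Q_r$, we have $|q|_r\le(4d\operatorname{vol}Q_r/\operatorname{vol}E)^J\sup_E|q|$.
- **Bernstein.** On the polydisc of radius $r$, we have $|q|\le3^{dJ}|q|_r$. This is the one-variable ellipse bound applied in each coordinate.
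- **Vapnik–Chervonenkis** [17, §8.3]. Let $\xi_1,\dots,\xi_m$ be independent. With probability at least $1-e^{-m/50}$, every set $S$ in a class of VC dimension $V$ contains at most $\sum_i\mathbb P(\xi_i\in S)+m/10+C\sqrt{Vm}$ of the points. The proof by symmetrization and bounded differences does not require identical laws.

The kernel enters through the identity
$$\sum_j\nu_je^{-|s_j|^2/2}q(s_j)=\Lambda^{-1}q(\partial)\bigl[e^{z\cdot z/2}f(z)\bigr]_{z=0}.$$
If $q$ has degree at most $J\geq1$, the Cauchy and Bernstein inequalities bound the right side by $\Lambda^{-1}(CJ)^J|q|_1M(1)$. Hence, for large $P$,
$$\Bigl|\sum_j\nu_je^{-|s_j|^2/2}q(s_j)\Bigr|\le\Lambda^{-3/4}|q|_1M(1)\qquad\text{if }\deg q\le\beta D/8. \tag{A.2}$$

### A.2 Growth Away from the Bulk of the Data

**Lemma A.1.** *Let episodes $3,\dots,P$ be sampled from the episode law, independently of episodes 1 and 2. There are constants $r\ge1$, $H\ge2$ and $\epsilon>0$ with the following property. With probability tending to one, every $\nu$ that solves all rows of episodes $3,\dots,P$ satisfies*
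$$M(L)\ge(L/r)^{\epsilon D/\log H}M(r)\qquad\text{for all }L\ge Hr. \tag{A.3}$$

*Proof.* Since $\log M$ is convex in the logarithm of the radius, it suffices to treat $L=Hr$.

**Step 1: test polynomials.** Let $J'=\lfloor\beta D/16\rfloor$. Choose $\theta\in(0,1/2)$ so that $\dim\mathcal P_{J'}>2\theta PT$ for large $P$. Discard episodes 1 and 2 and every episode that leaves $Q_r$. Choose $r$ so that fewer than $\theta P$ episodes are discarded, with probability tending to one.

Condition on the discarded episodes and their indices. The kept episodes are independent, with densities on $Q_r^{T+1}$ bounded above and below by positive constants.

Call the start states of the first $\lfloor\theta P\rfloor$ kept episodes *anchors*. For each anchor $x$, choose $q_x\in\mathcal P_{J'}$ with $|q_x|_r=1$ that vanishes at the other anchors and at all discarded start states. Make the choice depend only on that set of points. By the Remez inequality and a union bound, with probability $1-O(1/P)$,
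$$|q_x(x)|\ge(CP^2)^{-J'}\ge\Lambda^{-1/8-o(1)}\quad\text{for every anchor }x. \tag{A.4}$$

**Step 2: relations with bounded coefficients.** Form the matrix $\mathcal Q=(e^{-|s_j|^2/2}q_x(s_j))$, with rows indexed by anchors and columns by kept start states. Choose a set $\mathcal B$ of columns whose square submatrix has maximal absolute determinant.

By Cramer's rule, the entries of $\mathcal Q_{\mathcal B}^{-1}\mathcal Q$ have modulus at most one. The anchor columns of $\mathcal Q$ form a diagonal matrix, so (A.4) bounds the entries of $\mathcal Q_{\mathcal B}^{-1}$ by $\Lambda^{1/8+o(1)}$. Thus (A.2) gives, for each $i\in\mathcal B$,
$$\nu_i=\sum_{j\text{ kept},\,j\notin\mathcal B}c_{ij}\nu_j+O(\Lambda^{-1/2}M(r)),\qquad|c_{ij}|\le1. \tag{A.5}$$

The points in $\mathcal B$ can be chosen using only the unordered set of start states of each episode. They meet at least $\lfloor\theta P\rfloor$ episodes. Given the unordered sets, the orderings are independent, and each ordering has probability bounded below. Hence $\mathcal I=\{\mu:t_\mu\in\mathcal B\}$ has at least $\theta'P$ elements with probability tending to one, for some constant $\theta'>0$.

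Now condition on everything except $(u_\mu)_{\mu\in\mathcal I}$. These variables are independent and have bounded densities on $Q_r$. Substituting $\nu_j=\gamma f(s_j')-f(s_j)$ in (A.5) gives
$$f(u_\mu)=\mathcal L_\mu f+O(\Lambda^{-1/2}M(r)),\qquad\mu\in\mathcal I. \tag{A.6}$$
The linear functionals $\mathcal L_\mu$ are fixed by the conditioning and satisfy $|\mathcal L_\mu g|\le Cn|g|_r$.

**Step 3: polynomials of low degree.** Let $J_0=\lceil\epsilon D\rceil$ and $\operatorname{osc}g=\min_{c\in\mathbb R}|g-c|_r$. By the Remez inequality, there is $C_0$ independent of $\epsilon$ such that
$$\mathbb P\bigl(|g(u_\mu)-\mathcal L_\mu g|\le1\bigr)\le\tfrac12\quad\text{if }g\in\mathcal P_{J_0}\text{ and }\operatorname{osc}g\ge C_0^{J_0}.$$
These events are slabs in the dual of $\mathcal P_{J_0}$. Slabs have VC dimension $O(\dim\mathcal P_{J_0})=O(\epsilon^dP)$. Choose $\epsilon$ small relative to $\theta'$. The VC inequality shows that, with probability tending to one, no such $g$ satisfies all $|\mathcal I|$ inequalities. By homogeneity,
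$$\operatorname{osc}g\le C_0^{J_0}\max_{\mu\in\mathcal I}|g(u_\mu)-\mathcal L_\mu g|\quad\text{for all }g\in\mathcal P_{J_0}. \tag{A.7}$$

**Step 4: conclusion.** Suppose $M(Hr)<e^{\epsilon D}M(r)$. Let $g$ be the Taylor polynomial of $f$ of degree $J_0$. Cauchy's inequality gives $|f-g|\le(e/H)^{J_0}M(r)$ on the polydisc of radius $r$. By (A.6) and (A.7),
$$\operatorname{osc}g\le Cn(eC_0/H)^{J_0}M(r).$$
Choose $H>3^{d+1}eC_0$, with $C_0\ge1$. Bernstein's inequality then shows that $f=c+o(M(r))$ on this polydisc for a real constant $c$. In particular, $|c|\sim M(r)$.

Every kept transition now has $\nu_j=-(1-\gamma+o(1))c$. Apply (A.2) to $q_x^2$ for any anchor $x$. All nonzero terms have the same sign, so (A.4) bounds the left side below by $\Lambda^{-1/4-o(1)}M(r)$. The right side is at most $\Lambda^{-3/4}M(r)$, a contradiction. ∎

### A.3 Polynomial Approximation

Since all moments are finite, there is a deterministic $\varrho\to\infty$ with $\varrho=P^{o(1)}$ such that all states lie in $Q_\varrho$ with probability tending to one.

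**Lemma A.2.** *Suppose all states lie in $Q_\varrho$. Let $\nu$ solve every row except row 1, with $\sum_j|\nu_j|=1$. For large $P$, the Taylor polynomial $f_J$ of degree $J=\lceil8d\beta D\rceil$ satisfies $|f-f_J|\le\Lambda^{-2}$ on the polydisc of radius $\varrho$. Moreover, $M(1)\ge\Lambda^{-o(1)}$.*

*Proof.* We have $|k(z,s)|\le e^{|\operatorname{Im}z|^2/2}$, so $M(\sqrt D)\le\Lambda e^{dD/2}$. The Taylor remainder is therefore at most $\Lambda e^{dD/2}(\varrho/\sqrt D)^J=\Lambda^{-3+o(1)}$.

The row equations give $\sum_{j\ne1}|\nu_j|\le2n|f|_\varrho$. Evaluating $f$ at $t_1$ gives $|\nu_1|\le(2n+1)|f|_\varrho$. Thus $|f|_\varrho\ge1/(5n)$. The Remez inequality yields $|f_J|_1\ge(4d\varrho^d)^{-J}/(6n)=\Lambda^{-o(1)}$. ∎

### A.4 Exchanging Two Final States

Fix $L\ge1$. Call an episode *marked* if it is drawn uniformly from $Q_1^T\times Q_L$. By positivity and continuity, the episode law is a mixture in which the marked law has some weight $\pi>0$. Divide $Q_L$ into $m^d$ equal cells, where $m=\lfloor(\pi P)^{1/d}\rfloor$.

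Let $\mathbb P_1$ be the law of the buffer given that episode 1 is marked. Let $\mathbb P_2$ be its law given that episodes 1 and 2 are marked and that $u_1,u_2$ share a cell. The *swap* $u_1\leftrightarrow u_2$ preserves $\mathbb P_2$.

We need two comparisons. Let $Z$ count the ordered pairs of marked episodes whose final states share a cell. Its mean is asymptotic to $\pi P$, and its variance is $O(P)$. For events invariant under relabeling the episodes,
$$\mathbb P_2(E)=\mathbb E[1_EZ]/\mathbb EZ=\mathbb P(E)+o(1). \tag{A.8}$$

Under $\mathbb P_1$, let $Z_1$ count the other marked episodes that end in the cell of $u_1$. It is binomial, with $\mathbb E_1Z_1\to1$ and $\mathbb E_1Z_1^2\to2$. For events invariant under relabeling episodes $2,\dots,P$, and for large $P$,
$$\mathbb P_2(E)=\mathbb E_1[1_EZ_1]/\mathbb E_1Z_1\le2\sqrt{\mathbb P_1(E)}. \tag{A.9}$$
Here $E$ may also involve a fresh uniform point in the cell of $u_1$.

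**Lemma A.3.** *For every $\beta\in(0,1]$ and $\eta>0$, there are $L$ and $\beta^-\in(0,\beta)$ such that, under $\mathbb P_2$:*

1. *The swap reverses the sign of $p_\beta$ with probability at least $1-\eta-o(1)$.*
2. *For each fixed $\beta'\in(0,\beta^-]$, it preserves the sign of $p_{\beta'}$ with probability at least $1-\eta-o(1)$.*

*Proof of 1.* Fix a small $\delta>0$. The vectors that solve all rows except row 1 form a line, which does not depend on $u_1$. Take $\nu$ on this line.

Under $\mathbb P_1$, the point $u_1$ is uniform on $Q_L$. Lemma A.2 and the Bernstein and Remez inequalities give
$$|f(u_1)|\ge e^{-C_1D}M(L) \tag{A.10}$$
with probability at least $1-\delta-o(1)$. The constant $C_1$ does not depend on $L$. By (A.9), the failure probability under $\mathbb P_2$ is at most $2\sqrt\delta+o(1)$.

For $i\in\{1,2\}$, choose $q\in\mathcal P_{J'}$ with $|q|_r=1$ that vanishes at every discarded start state except $t_i$. Under $\mathbb P_2$, the point $t_i$ is uniform on $Q_1$ and independent of $q$. Hence $|q(t_i)|\ge e^{-CD}$ with probability at least $1-\delta$. Kept transitions satisfy $|\nu_j|\le2M(r)$, so (A.2) gives
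$$|\nu_i|+|f(t_i)|\le e^{C_2D}M(r). \tag{A.11}$$
The constant $C_2$ is also independent of $L$.

Choose $L\ge Hr$ with $\epsilon\log(L/r)/\log H\ge C_1+C_2+1$. Then (A.3), (A.10) and (A.11) give
$$|\nu_i|+|f(t_i)|\le e^{-D}|f(u_1)|,\qquad i=1,2.$$
Normalize $\nu$ to be $\nu^{(1)}=(I+\Lambda K)^{-1}e_1$. Row 1 reads $\nu_1+f(t_1)-\gamma f(u_1)=1$, so $f(u_1)=O(1)$. The linear functional
$$\omega(\nu)=\nu_1+f(t_1)-\nu_2-f(t_2)$$
therefore satisfies $\omega(\nu^{(1)})=o(1)$. By symmetry, the same holds for $\nu^{(2)}=(I+\Lambda K)^{-1}e_2$.

Perform the swap and then exchange rows 1 and 2. By (A.1), the resulting matrix is $I+\Lambda K+(e_2-e_1)\omega$. Hence
$$p_\beta^{\rm swap}=-p_\beta\bigl(1+\omega(\nu^{(2)})-\omega(\nu^{(1)})\bigr)=-p_\beta(1+o(1)).$$
The total failure probability is $O(\sqrt\delta)+o(1)$, which proves part 1.

*Proof of 2.* Keep $L$ and $\pi$ fixed, and define $\Lambda,\nu,f,J$ using $\beta'$, with $\sum|\nu_j|=1$. Work first under $\mathbb P_1$. Expansion along row 1 shows that, as a function of $u_1$, the determinant is a nonzero multiple of
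$$g(u_1)=\nu_1+f(t_1)-\gamma f(u_1).$$

By Lemma A.2, $g$ is within $\Lambda^{-2}$ of a polynomial $g_J$ of degree at most $J$. Lemmas A.1 and A.2, applied with $\beta'$, show that $f$ varies by at least $\Lambda^{-o(1)}$ on a fixed polydisc. The Bernstein and Remez inequalities then give $|g_J|_L\ge\Lambda^{-o(1)}$. By Remez again, the set where $|g_J|\le\Lambda^{-2}$ occupies a fraction $O(\Lambda^{-1/J})=o(1)$ of $Q_L$. Elsewhere $g$ and $g_J$ have the same sign.

Resample $u_1$ within its cell, one coordinate at a time. On almost every coordinate line, at most $J$ of the $m$ open subintervals contain a zero of $g_J$. The sign therefore changes with probability at most
$$dJ/m+o(1)=8d^2\beta'\pi^{-1/d}+o(1).$$
By (A.9), the corresponding probability under $\mathbb P_2$ is as small as we wish when $\beta^-$ is small. By symmetry, this also holds for resampling $u_2$.

Let $\tilde u_1,\tilde u_2$ be fresh uniform points in the common cell. Each of the four steps
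$$(u_1,u_2)\to(\tilde u_1,u_2)\to(\tilde u_1,\tilde u_2)\to(\tilde u_1,u_1)\to(u_2,u_1)$$
has the law of a single resampling. A union bound proves part 2. ∎

### A.5 Final Result

Fix $N$ and $\eta$. Set $\beta_1=1$ and $\beta_{l+1}=\beta_l^-$, and let $\varepsilon_l=\operatorname{sign}p_{\beta_l}$ for $l\le N$.

Take a nonempty $S\subset\{1,\dots,N\}$ and use the swap associated with $\min S$. By Lemma A.3, it reverses $\prod_{l\in S}\varepsilon_l$ with probability at least $1-N\eta-o(1)$. It also preserves $\mathbb P_2$. Together with (A.8), this gives
$$\Bigl|\mathbb E\prod_{l\in S}\varepsilon_l\Bigr|\le N\eta+o(1).$$
By Fourier inversion, every sign pattern has probability within $N\eta+o(1)$ of $2^{-N}$.

Each change between consecutive signs gives a distinct positive zero of $\Lambda\mapsto\det(I+\Lambda K)$, and hence a negative eigenvalue of $K$. For uniform signs, the number of changes is $\operatorname{Bin}(N-1,1/2)$. Letting $P\to\infty$, then $\eta\to0$, then $N\to\infty$ proves Theorem 3.1. ∎

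## Appendix B: Proofs for Power-Law Features

An event holds *with overwhelming probability* if it fails with probability $O(P^{-N})$ for every $N$. Put
$$\mathcal A=I-\gamma\mathcal T,\qquad W=\mathcal A^\top\mathcal A+\gamma^2(I-\mathcal T^\top\mathcal T),\qquad G=\Sigma^{1/2}(A+\kappa)^{-1}\Sigma^{1/2}.$$
The whitened vectors $\tilde x=\Sigma^{-1/2}x$ and $\tilde y=\Sigma^{-1/2}y$ satisfy $\mathbb E\tilde x\tilde y^\top=\mathcal A$ and $\mathbb E\tilde y\tilde y^\top=W$, with $(1-\gamma)^2\preceq W\preceq4$. Equations (2) and (3) become
$$m:=\lambda/\kappa=1-\tfrac1P\operatorname{Tr}\mathcal AG,\qquad\rho=\tfrac1P\operatorname{Tr}WGG^*.$$

Every operator applied to a whitened vector below has the form $\Sigma^{1/2}M\Sigma^{1/2}$ with $M$ bounded, so the products are well defined. Condition (C) extends to these operators by truncation. It also bounds every moment of the associated bilinear forms in terms of the trace norm.

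### B.1 The Deterministic Equation

**Lemma B.1.** *For $\lambda\in\mathbb H$, equation (2) has a unique solution $\kappa\in\mathbb H$, and this solution is holomorphic in $\lambda$. Uniformly in $\lambda$ and $P$,*
$$\|G\|\le C,\qquad\|G\|_1\le CP,\qquad|\kappa|\ge cP^{-a}.$$
*The functions $\ell\mapsto\rho(P^{-a}\ell)$ are uniformly equicontinuous on bounded subsets of $\mathbb H$. They tend to zero as $|\ell|\to\infty$, uniformly in $P$.*

*Proof.* Since $|v^*(A-\Sigma)v|\le\gamma v^*\Sigma v$, the numerical range of $A$ lies in the sector $|\arg\zeta|\le\arcsin\gamma$. Its nonzero eigenvalues $\alpha_j$ lie in this sector and are summable. By Lidskii's trace formula, (2) reads
$$\kappa=\lambda+\frac1P\sum_j(\kappa^{-1}+\alpha_j^{-1})^{-1}.$$
The right side maps $\mathbb H$ into a compact subset of $\mathbb H$. By the Schwarz–Pick lemma it has a unique fixed point. This is the locally uniform limit of the iterates, so it is holomorphic in $\lambda$.

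On a slightly wider sector $|\arg\kappa|<\pi/2+c$, we have $|v^*(A+\kappa)v|\ge c\,v^*(\Sigma+|\kappa|)v$. Therefore
$$\|G\|_p\le C_\gamma\|\Sigma(\Sigma+|\kappa|)^{-1}\|_p,\qquad1\le p\le\infty. \tag{B.1}$$

For $t>0$, let $h(t)=P^{-1}\operatorname{Tr}A(A+t)^{-1}$, and define $h_\Sigma$ by replacing $A$ with $\Sigma$. A real matrix with positive definite symmetric part $M_s$ satisfies $(M^{-1})_s\preceq(M_s)^{-1}$. Apply this to $A+t$ and to $I+tA^{-1}$ in finite truncations, and pass to the limit. This gives
$$h_\Sigma(C_\gamma t)\le h(t)\le h_\Sigma(t/C_\gamma). \tag{B.2}$$

The real part of the fixed point equation is
$$\operatorname{Re}\kappa=\operatorname{Re}\lambda+\frac1P\sum_j\frac{|\alpha_j|^2\operatorname{Re}\kappa+|\kappa|^2\operatorname{Re}\alpha_j}{|\alpha_j+\kappa|^2}.$$
Bounding the two parts of the sum separately gives $\sum_j|\alpha_j|/(|\alpha_j|+|\kappa|)\le C_\gamma P$. By (B.2), after enlarging $C_\gamma$,
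$$h_\Sigma(|\kappa|)\le C_\gamma. \tag{B.3}$$
Together with (B.1) and $\sigma_k\asymp k^{-a}$, this proves the three bounds.

Finally, set $u=P^a\kappa$ and $\ell=P^a\lambda$. On the wider sector, (B.1) gives
$$\rho=O(|u|^{-1/a}),\qquad\ell=u\bigl(1+O(|u|^{-1/a})\bigr).$$
This proves the decay at infinity. By Cauchy's inequality, $\rho$ is locally Lipschitz in $u$, uniformly in $P$. The maps $u\mapsto\ell$ form a normal family with nonconstant limits, and bounded $\ell\in\mathbb H$ keeps $u$ in a compact subset of the sector.

If the inverse maps were not uniformly equicontinuous, segments of vanishing length would have images with diameter bounded below. A limit of the maps $u\mapsto\ell$ would then be constant on a nontrivial continuum, which is impossible. ∎

### B.2 Inserting the Transitions One at a Time

Let $\hat A=P^{-1}\sum_ix_iy_i^\top$, and define
$$\hat G=m\Sigma^{1/2}(\lambda+\hat A)^{-1}\Sigma^{1/2},\qquad\hat\rho=P^{-1}\operatorname{Tr}W\hat G\hat G^*.$$

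**Lemma B.2.** *Fix $\epsilon>0$. For each $\lambda\in\mathbb H$ with $\rho(\lambda)\le1-\epsilon$, with overwhelming probability $\lambda+K$ is invertible and*
$$\Bigl|\hat\rho-\frac{\rho}{1-\rho}\Bigr|\le P^{-1/16},\qquad\|(\lambda+K)^{-1}\|\le CP^{1+a}.$$
*The constants are uniform in $\lambda$.*

*Proof.* Interpolate between $G_0=G$ and $G_P=\hat G$ by
$$G_k=m\Sigma^{1/2}\Bigl(\lambda+(1-k/P)mA+\frac1P\sum_{i\le k}x_iy_i^\top\Bigr)^{-1}\Sigma^{1/2}.$$
Let $\tilde x,\tilde y$ belong to transition $k+1$, and set $U=(I-G_k\mathcal A/P)^{-1}G_k$. The Sherman–Morrison formula and the resolvent identity give
$$G_{k+1}=U+F,\qquad F=-\frac\vartheta PU\tilde x\tilde y^\top U,\qquad\vartheta^{-1}=m+\frac1P\tilde y^\top U\tilde x, \tag{B.4}$$
$$G_k=U-\frac1PU\mathcal AU+E,\qquad E=\frac1{P^2}U\mathcal AU\mathcal AG_k. \tag{B.5}$$

Put $\delta_k=P^{-1}\operatorname{Tr}\mathcal A(G_k-G)$ and $\rho_k=P^{-1}\operatorname{Tr}WG_kG_k^*$. Stop the recursion at the first index $\tau$ that violates one of
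$$\|G_k\|\le P^{1/8},\qquad|\delta_k|\le P^{-1/4},\qquad\Bigl|\rho_k-\frac\rho{1-k\rho/P}\Bigr|\le P^{-1/16}. \tag{B.6}$$
For $k<\tau$, the Schatten norms of $U$ and $G_k$ agree within a factor of two. Also $\|U\|_2^2\le CP$ and $\|E\|_1\le CP^{-7/8}$.

By (C), $\vartheta^{-1}=1+\delta_k+O(1/P)+\xi$, where $\xi$ has conditional $L^q$ norm $O(P^{-1/2})$. Modify the recursion by setting $\vartheta=1$ whenever $|\xi|>P^{-3/8}$. With overwhelming probability no modification occurs. In the modified process,
$$|\vartheta-1|\le Ce_k,\qquad e_k:=|\delta_k|+P^{-3/8}\le2P^{-1/4}.$$
We show that each condition in (B.6) persists.

**The operator norm.** Fix an even $p\ge4$ and write $S_j=\|U\|_j^j$. Expand
$$\|U+F\|_p^p=\operatorname{Tr}[(U+F)(U+F)^*]^{p/2}.$$
A term with $j\ge1$ factors $F$ or $F^*$ is $O(P^{-j})$ times a product of $j$ bilinear forms. The $i$th form contains $n_i\ge2$ factors $U$ or $U^*$, where $\sum n_i=p+j$.

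For $j\ge2$, Hölder's inequality and log-convexity of $l\mapsto S_l$ bound its conditional absolute mean by
$$CP^{-j}\prod_iS_{n_i}\le CP^{-j}S_2^{j-1}S_{p-j+2}\le\frac CP(S_p+P).$$
For $j=1$, replacing $\vartheta$ by 1 costs at most $Ce_kS_{p+1}/P\le CS_p/P$. The remaining expectation equals the first-order contribution of $-U\mathcal AU/P$ to $\|G_k\|_p^p$ in (B.5). The other correction terms in that expansion are $O(S_p/P)$.

Consequently, with $\mathbb E_k$ denoting expectation given the first $k$ transitions,
$$\mathbb E_k\|G_{k+1}\|_p^p\le(1+C_p/P)\|G_k\|_p^p+C_p.$$
Since $\|G_0\|_p^p\le C_pP$, we get $\mathbb E\|G_{\tau\wedge P}\|_p^p\le C_pP$. The first condition in (B.6) therefore fails with probability at most $C_pP^{1-p/8}$, and $p$ is arbitrary.

**The trace.** Equations (B.4) and (B.5) give
$$G_{k+1}-G_k=-\frac1PU(\tilde x\tilde y^\top-\mathcal A)U-\frac{\vartheta-1}PU\tilde x\tilde y^\top U-E. \tag{B.7}$$
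The first term has conditional mean zero. The increment of $\delta_k$ thus has conditional mean $O(e_k/P)$ and conditional $L^q$ norm $O(1/P)$.

By Burkholder's maximal inequality, the martingale part stays below $P^{-3/8}$ with overwhelming probability. Gronwall's inequality gives $|\delta_k|\le CP^{-3/8}$ for all $k\le\tau\wedge P$.

**The squared norm.** Expand $\rho_{k+1}$ and $\rho_k$ around $U$. The difference of the linear terms is
$$\frac2P\operatorname{Re}\operatorname{Tr}W(G_{k+1}-G_k)U^*.$$
By (B.7) and $S_3\le CP^{9/8}$, it has conditional mean $O(P^{-9/8})$ and conditional $L^q$ norm $O(P^{-7/8})$.

The quadratic term from $G_k-U$ is $O(P^{-7/4})$. The quadratic term from $F$ is
$$\frac{|\vartheta|^2}P\cdot\frac{\tilde x^\top U^*WU\tilde x}P\cdot\frac{\tilde y^\top UU^*\tilde y}P.$$
Each of the last two factors has conditional mean $\rho_k+O(P^{-7/8})$. By (C), each fluctuates by $O(P^{-3/8})$ in $L^q$.

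Burkholder's inequality now gives, with overwhelming probability,
$$\rho_k=\rho+\frac1P\sum_{j<k}\rho_j^2+O(P^{-1/8}),\qquad k\le\tau\wedge P.$$
The function $\rho/(1-t\rho)$ solves the corresponding differential equation and is at most $1/\epsilon$ on $[0,1]$. Gronwall's inequality bounds the difference by $O(P^{-1/8})$. Thus $\tau>P$ with overwhelming probability. This proves invertibility and the first estimate.

**The inverse of $\lambda+K$.** Let $V=(I-2G_{P-2}\mathcal A/P)^{-1}G_{P-2}$. By the Schur complement formula, the block of $(\lambda+K)^{-1}$ indexed by the last two transitions is
$$\kappa^{-1}\Bigl(mI_2+\frac1P[\tilde y_i^\top V\tilde x_j]_{i,j\in\{P-1,P\}}\Bigr)^{-1}.$$
By (B.6) and (C), the diagonal entries in parentheses are $1+o(1)$ with overwhelming probability. Condition (C) for rank-one matrices bounds the moments of linear forms. By independence, the off-diagonal entries therefore have conditional $L^q$ norm $O(\|V\|_2/P)=O(P^{-1/2})$.

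The block is thus $O(1/|\kappa|)$ with overwhelming probability. By exchangeability and a union bound, so is every entry of $(\lambda+K)^{-1}$. Lemma B.1 gives the second estimate. ∎

### B.3 Proof of Theorem 4.1

Let $X,Y$ have columns $x_i,y_i$, so that $K=Y^\top X/P$. With overwhelming probability, $\|X\|,\|Y\|\le P$ and hence $\|K\|\le P$.

**Stability.** Apply Lemma B.2 on a $P^{-2-a}$-net of $\{\lambda\in\mathbb H:|\lambda|\le2P\}$. The net has polynomial size. A Neumann series extends invertibility of $\lambda+K$ to the closure of this set. All eigenvalues of $K$ therefore have positive real part.

**Instability.** By Lemma B.1, there are $c>0$ and bounded points $\ell_1=\ell_1(P)$ with $\operatorname{Re}\ell_1\ge3c$ at which $\rho(P^{-a}\ell_1)$ exceeds 1 by a fixed amount. Choose a large fixed real $\ell_0$ with $\rho(P^{-a}\ell_0)\le1/2$.

Let $\mathcal E$ be the event that no eigenvalue of $K$ has real part below $-cP^{-a}$. Suppose its probability stays bounded below along a subsequence. Passing to a further subsequence and using equicontinuity, we may take $\ell_1$ fixed. Put
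$$\lambda(\zeta)=P^{-a}\bigl(\ell_0+\zeta(\ell_1-\ell_0)\bigr).$$
Let $\mathcal D$ consist of the points within a small fixed distance of $[0,1]$, chosen so that $\operatorname{Re}\lambda(\zeta)\ge2cP^{-a}$ on $\mathcal D$.

*A polynomial bound.* Consider the first $2P$ whitened rows of $X$. By (C), each column has squared distance at least $P/2$ from the span of the others, with overwhelming probability. The corresponding unwhitened block then has least singular value at least $P^{-C}$. Call this event $\Omega$.

The determinant of $\lambda+K$ is affine in the $k$th coordinate $x'_{ki}$ of $x_i'$, and
$$\frac{\partial}{\partial x'_{ki}}\log\det(\lambda+K)=-\frac\gamma P[X(\lambda+K)^{-1}]_{ki}.$$
The left side is either zero or $1/(x'_{ki}-v)$, where $v$ depends only on the other coordinates. For $k\le2P$, condition (D) bounds its moment of order $1/2$ by $P^C$. Hence, for almost every $\lambda$,
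$$\mathbb E\bigl[1_\Omega\|(\lambda+K)^{-1}\|^{1/2}\bigr]\le P^C.$$

Integrate over the $(c/2)P^{-a}$-neighborhood of $\lambda(\mathcal D)$ and apply Markov's inequality. On $\mathcal E$ the integrand is subharmonic. Outside an event of probability $o(1)$, the mean value inequality therefore bounds $\|(\lambda+K)^{-1}\|$ by a fixed power of $P$ throughout $\lambda(\mathcal D)$. The same is true of $\|\hat G\|_2$, because
$$\lambda(\lambda+\hat A)^{-1}=I-X(\lambda+K)^{-1}Y^\top/P.$$

*Continuation to the pole.* Define
$$\phi(\zeta)=\frac1P\operatorname{Tr}W\,G(\lambda(\zeta))\,G(\lambda(\bar\zeta))^*,$$
and define $\hat\phi$ in the same way from $\hat G$. On $\mathcal E$ both are holomorphic in $\mathcal D$. For real $\zeta$ they equal $\rho$ and $\hat\rho$.

By Lemma B.1 and Montel's theorem, we may assume $\phi\to\phi_\infty$ locally uniformly. Let $t_*\in(0,1]$ be the first point where $\phi_\infty=1$. Hurwitz's theorem gives points $\zeta_P\to t_*$ with $\phi(\zeta_P)=1$. The function
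$$\Phi=(1-\phi)(1+\hat\phi)-1$$
then satisfies $\Phi(\zeta_P)=-1$. On the event just obtained, $|\Phi|\le P^{C_*}$ on $\mathcal D$ for a fixed $C_*$.

Fix a small $\eta>0$. On $[0,t_*-\eta]$, the function $\phi$ is bounded away from 1 for large $P$. Apply Lemma B.2 on a polynomially fine grid and use Cauchy's bound for $\Phi'$. Outside a further event of probability $o(1)$, this gives $|\Phi|\le2P^{-1/16}$ on the whole interval.

Let $\omega_\eta$ be the harmonic measure of this slit in its complement in $\mathcal D$. The two-constants theorem [18] gives
$$\log|\Phi(\zeta)|\le\omega_\eta(\zeta)\log(2P^{-1/16})+(1-\omega_\eta(\zeta))C_*\log P.$$
Beurling's estimate gives $1-\omega_\eta(t_*)=O(\sqrt\eta)$. Since $C_*$ does not depend on $\eta$, a small enough $\eta$ yields $\Phi(\zeta_P)\to0$. This contradicts $\Phi(\zeta_P)=-1$. ∎

### B.4 Proof of Corollary 4.2

If $\alpha_k\sim c\,k^{-a}$ are positive, Riemann sums give, as $t\downarrow0$,
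$$\sum_k\frac{\alpha_k}{\alpha_k+t}\sim c't^{-1/a},\qquad\frac{\sum_k\alpha_k^2/(\alpha_k+t)^2}{\sum_k\alpha_k/(\alpha_k+t)}\to\frac{\int_0^\infty(1+v^a)^{-2}dv}{\int_0^\infty(1+v^a)^{-1}dv}=1-\frac1a. \tag{B.8}$$
Let $\kappa_0$ be the largest positive solution of $h(\kappa_0)=1$. By (B.2), it exists and has order $P^{-a}$. Every real $\kappa>\kappa_0$ solves (2) for a positive $\lambda$.

**Part 1.** Equations (B.1), (B.3) and (B.8) give $\limsup\rho_P^\star\le C_\gamma(1-1/a)$. This is below one when $a$ is close to 1.

For the other direction, $W\succeq(1+v)\mathcal A^\top\mathcal A$ with $v=\gamma^2(1-\bar r^2)/4$. For real $\kappa>\kappa_0$,
$$\rho\ge\frac{1+v}P\|\mathcal AG\|_2^2\ge\frac{1+v}P\operatorname{Tr}(\mathcal AG)^2=(1+v)\frac{d}{d\kappa}\bigl(\kappa h(\kappa)\bigr).$$
By (B.2) and (B.8), $h(2\kappa_0)\ge(2C_\gamma^2)^{-1/a}-o(1)$. The mean value theorem on $[\kappa_0,2\kappa_0]$ gives
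$$\liminf\rho_P^\star\ge(1+v)\bigl(2(2C_\gamma^2)^{-1/a}-1\bigr).$$
This exceeds one for large $a$. Theorem 4.1 gives both conclusions.

**Part 2.** Here $A$ is diagonal with entries $\alpha_k=\sigma_k(1-\gamma r_k)$, and
$$\rho=\frac1P\sum_k\frac{\chi_k\alpha_k^2}{|\alpha_k+\kappa|^2},\qquad\chi_k=1+\frac{\gamma^2(1-r_k^2)}{(1-\gamma r_k)^2}.$$
Let $t=\operatorname{Re}\kappa$. For $\alpha>0$, we have $\operatorname{Re}[\alpha\kappa/(\alpha+\kappa)]\ge\alpha t/(\alpha+t)$. The real part of (2) therefore gives $h(t)<1$, so $t>\kappa_0$.

The supremum of $\rho$ is consequently its limit as $\kappa\downarrow\kappa_0$. Since $h(\kappa_0)=1$, equation (B.8) yields
$$\rho_P^\star\longrightarrow\Bigl(1+\frac{\gamma^2(1-r^2)}{(1-\gamma r)^2}\Bigr)\Bigl(1-\frac1a\Bigr).$$
This limit is below one for $a<a_c$ and above one for $a>a_c$. Theorem 4.1 completes the proof. ∎
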